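\documentclass[letterpaper,12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\indep}{\perp\!\!\!\perp}

\begin{document}
\title{Sharp Conditions for Identification in Nonparametric Panel Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{titlepage}\maketitle
Athey and Imbens identify expected outcomes in a nonparametric factor model by finding, for each unit, many units with nearly the same mean function. Their theorem needs a smooth, bounded outcome function and at least of order $N^2$ periods for $N$ units. We obtain its conclusions for every square-integrable outcome function, latent variables of any dimension, and any relative growth of $N$ and $T$. Serial dependence is restricted only by a weak mixing condition on the residuals. This condition is sharp: it identifies the expected outcomes, it has no testable implications, and every weakening of it destroys identification. Yet no estimator is consistent under this condition alone. If the dependence vanishes at long lags, however slowly, a single estimator is consistent for every unit and period, and it yields a consistent estimator of the average effect for the treated.
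\end{titlepage}

\section{Introduction}

Causal inference with panel data usually rests on a functional form, such as two-way fixed effects or a linear factor structure. Athey and Imbens \cite{AI} ask what can be learned without one. They model control outcomes as
\begin{equation}\label{nfm}
Y_{it}(0)=g(\alpha_i,\beta_t,\varepsilon_{it}),
\end{equation}
with independent unit, time and idiosyncratic components, the last two stationary. The target is $\mu_{it}=\mu(\alpha_i,\beta_t)=\E[Y_{it}(0)\mid\alpha_i,\beta_t]$.

Their main theorem constructs, for each unit $i$, a matching set with two properties. First, with probability at least $1-\epsilon$, the mean function of a member is within squared distance $\xi$ of that of unit $i$. Second, the size of the set diverges. The theorem requires $|g|\le C_Y$, bounded derivatives, and $T\ge256N^2C_Y^2/(\epsilon\xi)^2$. Its proof takes $\alpha_i$ to be scalar and treats periods as uncorrelated.

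We show that among these requirements only serial dependence matters. For measurable $g$ with finite variance, arbitrary latent spaces, and any stationary $\beta_t$, the possibilities are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
Assumption on $\varepsilon_{it}$ & Matching sets & Identification & Consistent estimator\\
\hline
ergodic & no & no & no\\
weakly mixing & yes & yes & no\\
mixing, at any rate & yes & yes & yes\\
\hline
\end{tabular}
\end{center}
The procedures behind the positive entries need no knowledge of the model, and work whenever $\min(N,T)\to\infty$. The negative entries apply to all procedures, even for smooth bounded $g$ with scalar arguments.

Theorem \ref{t:match} constructs the matching sets. Theorem \ref{t:id} gives a formula that equals $\mu_{it}$ if and only if the residuals satisfy a weak mixing condition, and shows that adding any model to this class destroys identification. Theorem \ref{t:cons} gives the consistent estimator, and Theorem \ref{t:imp} shows that none exists under weak mixing alone. Thus the strategy of proving identification through a consistent estimator cannot cover the whole identified class. Theorem \ref{t:att} establishes the last two columns of the table for the average effect for the treated.

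\section{Related Literature}

Matching units on their products with third units goes back to Zhang, Levina and Zhu \cite{ZLZ} and the similarity distance of \cite{LS}. We use the mean-square version, as does Auerbach \cite{Au}, and solve for all matches jointly, as in optimal matching \cite{Ro}.

The closest panel results are those of Deaner, Hsiang and Zeleneev \cite{DHZ}. They obtain nearly optimal rates and inference for Lipschitz $\mu$, under conditions on serial dependence and on the growth of $T$ relative to $N$. Smoothness is also exploited in \cite{Fe,FK}. Fern\'andez-Val, Freeman and Weidner \cite{FFW} prove consistency when $\mu$ has summable singular values, the $\beta_t$ are independent, and $N$ and $T$ are proportional. Chatterjee \cite{Ch} needs no smoothness, but assumes bounded, conditionally independent entries and controls the average error. Our question is different: how weak can the assumptions be? We do not improve the rates available in smooth models, and unlike \cite{DHZ} we keep stationarity. We know of no earlier sharp identification condition for this model, and of no estimator known to be consistent in the generality of Theorem \ref{t:cons}.

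Our estimator is a nonparametric regression of one unit on others, in the spirit of synthetic control \cite{ADH}. Its analysis follows Stone's approach to universal consistency \cite{St}. It uses recurrences of quantized patterns, as in \cite{MYG}, and the observation of Blum and Hanson \cite{BH} that mixing controls averages over arbitrary sets of dates.

The representation in Theorem \ref{t:id} is a counterpart, for stationary time, of that of Aldous \cite{Al}. Linear representations appear in \cite{FL,BaH}. The underlying idea is the dichotomy between compact and weakly mixing extensions of Furstenberg \cite{Fu} and Zimmer \cite{Zi}, although our proof is direct. Theorem \ref{t:imp} uses category arguments going back to \cite{Ha,Pa}. Impossibility results for a single time series include \cite{AN,No,Lo}.

\section{Set Up}

Units are indexed by $i\in\mathbb N$ and periods by $t\in\mathbb Z$. We observe $i\le N$ and $1\le t\le T$, and the model stays fixed as the sample grows. Until Section \ref{s:att} no unit is treated and $Y_{it}=Y_{it}(0)$. Latent variables take values in arbitrary standard Borel spaces. Write $Y_i=(Y_{it})_t$, $\ba=(\alpha_i)_i$ and $\bb=(\beta_t)_t$.

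\begin{assumption}\label{a:model}{\sc (Factor Structure)}\\
$(i)$ Given $\bb$, the pairs $(\alpha_i,Y_i)$ are i.i.d., and $\alpha_i$ is independent of $\bb$.\\
$(ii)$ The process $(\alpha_1,\beta_t,Y_{1t})_t$ is strictly stationary.\\
$(iii)$ $\E Y_{it}^2<\infty$ and $\E[Y_{it}\mid\alpha_i,\bb]=\mu(\alpha_i,\beta_t)\equiv\mu_{it}$ for a measurable function $\mu$.
\end{assumption}

Define the residuals and their conditional autocovariances by
\[
\eta_{it}=Y_{it}-\mu_{it},\qquad \gamma_{st}=\E[\eta_{is}\eta_{it}\mid\bb].
\]
We consider two restrictions. Neither involves a rate.

\begin{assumption}\label{a:wm}{\sc (Weakly Mixing Residuals)}\\
$\rho_T\equiv T^{-2}\sum_{s,t=1}^T\E|\gamma_{st}|\to0$.
\end{assumption}

\begin{assumption}\label{a:mix}{\sc (Mixing Residuals)}\\
For each $\delta>0$ there are an integer $H$ and a measurable set $G$ of paths such that the events $G_t=\{(\beta_{t+h})_h\in G\}$ have probability at least $1-\delta$, and $|\gamma_{st}|\le\delta$ almost surely on $G_s\cap G_t$ whenever $|s-t|>H$.
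\end{assumption}

By model \eqref{nfm} we mean the following. The $\alpha_i$ are i.i.d., $\bb$ is stationary, and the sequences $(\varepsilon_{it})_t$ are stationary and i.i.d.\ across units. These three collections are independent. The function $g$ is measurable and $\E Y_{it}^2<\infty$. For measurable sets $A,B$ let
\[
c_h(A,B)=\pr(\varepsilon_{i0}\in A,\varepsilon_{ih}\in B)-\pr(\varepsilon_{i0}\in A)\,\pr(\varepsilon_{i0}\in B).
\]

\begin{lemma}\label{l:prim}
Model \eqref{nfm} satisfies Assumption \ref{a:model}. It satisfies Assumption \ref{a:wm} if $H^{-1}\sum_{h=1}^H|c_h(A,B)|\to0$ for all $A,B$, and Assumption \ref{a:mix} if $c_h(A,B)\to0$ for all $A,B$. In general, under Assumption \ref{a:model}, Assumption \ref{a:mix} implies Assumption \ref{a:wm}.
\end{lemma}

\begin{remark}
The two conditions on $c_h$ hold, respectively, for weakly mixing and for mixing processes in the sense of ergodic theory. The second covers strong mixing with arbitrarily slow coefficients, Gaussian long memory, and all stationary functions of i.i.d.\ sequences. The time components need not even be ergodic.
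\end{remark}

\begin{remark}\label{r:counter}
Stationarity, the only restriction on serial dependence stated in \cite{AI}, is not enough, even with ergodicity. Let $\alpha_i,s_i,b$ be independent fair signs, $\beta_t=b(-1)^t$ and $\varepsilon_{it}=s_i(-1)^t$. The models $Y_{it}=\varepsilon_{it}$ and $Y_{it}=\alpha_i\beta_t$ give the same law for the data, but $\mu_{it}=0$ in one and $\mu_{it}=Y_{it}$ in the other.

Matching also fails. If $Y_{it}=\alpha_i\beta_t+\varepsilon_{it}$, then $Y_i\equiv0$ with probability $1/2$. On this event $\alpha_i$ is independent of the data and of all other $\alpha_j$. Any match for such a unit has the opposite mean function with probability $1/2$.
\end{remark}

\section{Identification of the Conditional Means}

We measure the distance between two units by
\[
d_{ij}=\lim_{T\to\infty}\frac1T\sum_{t=1}^T(\mu_{it}-\mu_{jt})^2 .
\]
The limit exists by the ergodic theorem. For ergodic $\bb$ it equals $\E_\beta[\{\mu(\alpha_i,\beta)-\mu(\alpha_j,\beta)\}^2]$, the distance used in \cite{AI}.

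A threshold for declaring two units similar would have to depend on the unknown serial dependence. We avoid thresholds by imposing balance. For $1\le q<N$, call sets $\cJ(i)\subset\{1,\dots,N\}\setminus\{i\}$, $i\le N$, \emph{balanced} if each has $q$ members and each unit belongs to exactly $q$ of them. Choose balanced sets to minimize
\begin{equation}\label{match}
\sum_{i=1}^N\sum_{j\in\cJ(i)}\sum_{k=1}^N\Bigl\{\frac1T\sum_{t=1}^T(Y_{it}-Y_{jt})Y_{kt}\Bigr\}^2,
\end{equation}
breaking ties uniformly at random. This is a minimum-cost flow problem, solvable in polynomial time.

\begin{theorem}\label{t:match}
Suppose Assumptions \ref{a:model} and \ref{a:wm} hold. If $\min(N,T)\to\infty$ and $q/N\to0$, then $\E[d_{ij}\mid j\in\cJ(i)]\to0$, uniformly in $i\ne j$. In particular, with $q=\lfloor\sqrt N\rfloor$:\\
$(i)$ for all $\xi,\epsilon>0$, $\pr(d_{ij}>\xi\mid j\in\cJ(i))<\epsilon$ once $\min(N,T)$ is large enough;\\
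$(ii)$ the size of every set $\cJ(i)$ diverges.

Suppose further that \eqref{nfm} holds with $|g|\le C$, $\alpha_i\in[0,1]$, $\mu$ $C$-Lipschitz in $\alpha$, and serially independent $\beta_t$ and $\varepsilon_{it}$. Then for a constant $c$ depending only on $C$, and all $N,T,q$,
\begin{equation}\label{rate}
\E[d_{ij}\mid j\in\cJ(i)]\le c\,(q/N+1/T)^{2/5}.
\end{equation}
\end{theorem}

\begin{remark}
In the smooth setting of \cite{AI}, the bound \eqref{rate} makes the required $T$ independent of $N$. We do not claim that its exponent is optimal.
\end{remark}

Part $(i)$ concerns a given member of the set, as does the statement in \cite{AI}. With smoothness and known rates of dependence one can control all members at once \cite{ZLZ,DHZ}. Without a rate this is impossible.

\begin{proposition}\label{p:all}
Consider the models $Y_{it}=\alpha_i\varepsilon_{it}$ of the form \eqref{nfm}, with $\alpha_i$ a fair sign and $\varepsilon_{it}\in\{-1,1\}$ mixing. Fix $N_m,T_m\to\infty$. If a rule selects sets $\cJ_m(1)\subset\{2,\dots,N_m\}$ whose size diverges in probability in each of these models, then in one of them
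$\limsup_m\pr\bigl(\max_{j\in\cJ_m(1)}d_{1j}>2\bigr)=1$.
\end{proposition}

To recover $\mu_{it}$ itself, we match periods. Round outcomes to a finite grid,
\[
[y]_n=\max\bigl\{-n,\min\{n,2^{-n}\lfloor2^ny\rfloor\}\bigr\}.
\]
The \emph{donors} of unit $i$ are the first $n$ units other than $i$. The \emph{profile} $D^n_t$ of period $t$ is the vector of their rounded outcomes $[Y_{jt}]_n$. It takes at most $(2n2^n+1)^n\le8^{n^2}$ values. Define
\begin{equation}\label{est}
\cS=\{1\le s\le T:\ s\ne t,\ D^n_s=D^n_t\},\qquad
\hat\mu^{\,n}_{it}=\frac1{|\cS|}\sum_{s\in\cS}Y_{is},
\end{equation}
with empty averages equal to zero.

A \emph{model} is a joint law of $(\ba,\bb,Y)$ satisfying Assumption \ref{a:model}. The conditional means are \emph{identified} in a class of models if any two models in the class with the same law of $Y$ have the same law of $(Y,\mu_{it})$.

\begin{theorem}\label{t:id}
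$(i)$ Under Assumption \ref{a:model}, the limit
\[
\mu^*_{it}\equiv\lim_{n\to\infty}\lim_{T\to\infty}\hat\mu^{\,n}_{it}
\]
exists almost surely. We have $\mu^*_{it}=\mu_{it}$ almost surely if and only if Assumption \ref{a:wm} holds.\\
$(ii)$ Every square-integrable array that is exchangeable in $i$ and stationary in $t$ has the law of the outcomes in some model satisfying Assumptions \ref{a:model} and \ref{a:wm}.\\
$(iii)$ The conditional means are identified in the class of models satisfying Assumption \ref{a:wm}, and in no strictly larger class of models.
\end{theorem}

\begin{remark}
By $(ii)$, Assumptions \ref{a:model} and \ref{a:wm} place no restriction on the data beyond exchangeability, stationarity and finite variance. In this respect they resemble unconfoundedness. The representing model need not have the special form \eqref{nfm}. Part $(iii)$ does not exclude identifying assumptions of a different kind, such as restrictions on $\bb$.
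\end{remark}

\section{Estimating the Conditional Means}

Theorem \ref{t:id} takes two limits in succession, whereas an estimator must take them together. From now on set
\[
n=\min\{N-1,\lfloor(\ln T)^{1/3}\rfloor\},\qquad \hat\mu_{it}=\hat\mu^{\,n}_{it}.
\]

\begin{theorem}\label{t:cons}
Under Assumptions \ref{a:model} and \ref{a:mix},
\[
\max_{i\le N,\,1\le t\le T}\E(\hat\mu_{it}-\mu_{it})^2\to0\qquad\text{as }\min(N,T)\to\infty .
\]
\end{theorem}

\begin{remark}
The estimator does not use $Y_{it}$, and the result includes $t=T$. It therefore covers a single unit treated in the last period. In model \eqref{nfm} with mixing errors it also applies to $\one\{Y_{it}\le y\}$, and so recovers the conditional distribution function of $Y_{it}$ given $(\alpha_i,\beta_t)$. The convergence is not uniform over models. The estimator uses very few donors, and we do not propose it for small samples.
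\end{remark}

Assumption \ref{a:mix} cannot be replaced by Assumption \ref{a:wm}, whatever the estimator. Let $\mathcal M$ be the class of models \eqref{nfm} with scalar, finitely valued components, smooth bounded $g$ with bounded derivatives, ergodic $\beta_t$, and weakly mixing $\varepsilon_{it}$.

\begin{theorem}\label{t:imp}
For every sequence $N_m,T_m\to\infty$ and every sequence of estimators $\tilde\mu_{it}$, there is a model in $\mathcal M$ in which $\tilde\mu_{11}-\mu_{11}$ does not converge to zero in probability. The same holds for the average squared error $(NT)^{-1}\sum_{i,t}(\tilde\mu_{it}-\mu_{it})^2$.
\end{theorem}

\begin{remark}
Theorem \ref{t:match} holds throughout $\mathcal M$. Large sets of similar units therefore do not suffice for consistent estimation, even if $T$ is vastly larger than $N$. Matched units may have been selected partly for their residuals, which then need not average out.
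\end{remark}

For average squared error, the obstacle reduces exactly to estimating one number.

\begin{proposition}\label{p:one}
Fix $N_m,T_m\to\infty$ and any class of models satisfying Assumption \ref{a:wm}. There is an estimator with average squared error $o_p(1)$ in every model of the class if and only if there is a statistic $\hat v$ with $\hat v-(NT)^{-1}\sum_{i,t}\mu_{it}^2=o_p(1)$ in every model of the class.
\end{proposition}

\section{Estimating Average Treatment Effects}\label{s:att}

We now observe a binary treatment $W_{it}$ and the outcome $Y_{it}=Y_{it}(W_{it})$. The estimand is
\[
\tau=\sum_{i,t}W_{it}\{Y_{it}(1)-Y_{it}(0)\}\Big/\sum_{i,t}W_{it}.
\]
Let $\mu_{it}$ and $e_{it}$ be the means of $Y_{it}(0)$ and $W_{it}$ given $(\alpha_i,\beta_t)$.

\begin{assumption}\label{a:w}{\sc (Assignment)}\\
$(i)$ The pair $(W_{it},Y_{it}(0))$ is bounded and satisfies Assumption \ref{a:model}$(i)$--$(ii)$ in place of $Y_{it}$. Its law given $(\alpha_i,\bb)$ depends only on $(\alpha_i,\beta_t)$.\\
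$(ii)$ $W_{it}\indep Y_{it}(0)\mid\alpha_i,\beta_t$.\\
$(iii)$ $0<e_{it}<1$ almost surely.
\end{assumption}

Part $(ii)$ is the unconfoundedness condition of \cite{AI}, and $(iii)$ weakens their overlap condition. Part $(i)$ makes assignment stationary, which excludes staggered adoption.

The arrays $A_{it}=1-W_{it}$ and $B_{it}=(1-W_{it})Y_{it}$ are fully observed. They satisfy Assumption \ref{a:model} with conditional means $1-e_{it}$ and $(1-e_{it})\mu_{it}$. If $(W_{it},Y_{it}(0))$ follows \eqref{nfm} with a bivariate $g$, Lemma \ref{l:prim} applies to both. Let $A^*_{it}$ and $B^*_{it}$ be the limits in Theorem \ref{t:id} for these arrays. Form $\cS$ as in \eqref{est} from the donor profile $([B_{jt}]_n,W_{jt})_j$, and with $0/0=0$ put
\[
\hat Y_{it}(0)=\frac{\sum_{s\in\cS}B_{is}}{\sum_{s\in\cS}A_{is}},\qquad
\hat\tau=\frac{\sum_{i,t}W_{it}\{Y_{it}-\hat Y_{it}(0)\}}{\sum_{i,t}W_{it}} .
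\]

\begin{theorem}\label{t:att}
Suppose Assumption \ref{a:w} holds and $\min(N,T)\to\infty$.\\
$(i)$ If $A$ and $B$ satisfy Assumption \ref{a:wm}, then $\tau$ is identified, in the sense that
\[
\tau=\sum_{i,t}W_{it}(Y_{it}-B^*_{it}/A^*_{it})\Big/\sum_{i,t}W_{it}+o_p(1).
\]
$(ii)$ If $A$ and $B$ satisfy Assumption \ref{a:mix}, then $\hat\tau-\tau=o_p(1)$.\\
$(iii)$ Along any sequence of sample sizes, no estimator of $\tau$ is consistent in all models covered by $(i)$, even if $1/4\le e_{it}\le3/4$. Without Assumption \ref{a:wm}, two models with ergodic errors can give the same law for the data while $\tau=0$ in one and $\tau\to1$ in probability in the other.
\end{theorem}

\section{Conclusion}

In a stationary nonparametric factor model, identification does not depend on smoothness, latent dimension, or the relative size of $N$ and $T$. Weak mixing of the residuals suffices, and it cannot be relaxed. Consistent estimation requires strictly more, and mixing at an arbitrary rate is enough, both for conditional means and for the average effect for the treated.

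\newpage
\appendix
\setcounter{equation}{0}\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{A\arabic{lemma}}

\section{Proofs and Additional Results}

We write $\|\cdot\|$ for the $L^2$ norm and put $\sigma_t=\gamma_{tt}^{1/2}$. Let $\theta$ be the time shift on the canonical space of $(\ba,\bb,Y)$; it leaves $\ba$ fixed. By Assumption \ref{a:model}$(ii)$ the conditional law of $(\alpha_1,Y_1)$ given $\bb$ commutes with the shift. So does its infinite product, and hence $\theta$ preserves the joint law. Let $\cI$ be the invariant $\sigma$-field, so that $\ba$ is $\cI$-measurable. For a random variable $X$ put $X_t=X\circ\theta^t$.

We use three standard facts about invertible measure-preserving maps \cite{Pe}. None requires ergodicity.
\begin{itemize}
\item[(F1)] (Birkhoff) For integrable $X$, $T^{-1}\sum_{t=1}^TX_t\to\E[X\mid\cI]$ almost surely and in $L^1$.
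\item[(F2)] (Wiener) $\|\sup_kk^{-1}\sum_{t=1}^k|X_t|\,\|\le2\|X\|$.
\item[(F3)] (Kakutani, Kac) If $\pr(F)>0$, the first return time $r$ to $F$ satisfies $\E[r\one_F]\le1$, and $\omega\mapsto\theta^{r(\omega)}\omega$ is an invertible measure-preserving map of $F$.
\end{itemize}

\noindent{\sc Proof of Lemma \ref{l:prim}:}
Assumption \ref{a:model} follows from independence. Approximating $g$ by simple functions on rectangles and centering in $\varepsilon$, we can approximate $\eta_{it}$ in $L^2$ by finite sums
\[
\eta'_{it}=\sum_lf_l(\alpha_i,\beta_t)\bigl\{\one(\varepsilon_{it}\in A_l)-\pr(\varepsilon_{it}\in A_l)\bigr\}
\]
with bounded $f_l$. Their conditional autocovariances satisfy $|\gamma'_{st}|\le C'\sum_{l,l'}|c_{|t-s|}(A_l,A_{l'})|$ for a constant $C'$. With $u_t^2=\E[(\eta_{it}-\eta'_{it})^2\mid\bb]$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{approx}
|\gamma_{st}-\gamma'_{st}|\le\sigma_su_t+u_s\sigma_t+u_su_t .
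\end{equation}
Under the first condition on $c_h$, therefore, $\limsup\rho_T\le2\|\sigma_0\|\|u_0\|+\|u_0\|^2$, which can be made arbitrarily small.

Under the second condition, fix $\delta$. Choose $b$ with $\pr(\sigma_0>b)\le\delta/2$, then $u>0$ with $2bu+u^2\le\delta/2$, and then $\eta'$ with $\pr(u_0>u)\le\delta/2$. Choose $H$ so that $|\gamma'_{st}|\le\delta/2$ for $|s-t|>H$. By \eqref{approx}, Assumption \ref{a:mix} holds with $G_t=\{\sigma_t\le b,u_t\le u\}$.

Finally, Assumption \ref{a:mix} gives $\E|\gamma_{st}|\le\delta+2\|\sigma_0\|\|\sigma_0\one_{G_0^c}\|$ for $|s-t|>H$. This bound vanishes as $\delta\to0$, which proves Assumption \ref{a:wm}. $\square$

\medskip
For a finite partition $\cA$ of the space of $\alpha_i$, ignoring null cells, define
\[
m_A(b)=\E[\mu(\alpha_i,b)\mid\alpha_i\in A],\qquad
\mu^\cA_{it}=\sum_{A\in\cA}\one(\alpha_i\in A)\,m_A(\beta_t).
\]
Let $\delta_r$ be the infimum of $\|\mu_{it}-\mu^\cA_{it}\|^2$ over partitions with at most $r$ cells.

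\begin{lemma}\label{l:part}
Under Assumption \ref{a:model}, $\delta_r\to0$. For any infinite set $J$ of units, each $\mu_{it}$ is almost surely a function of $\ba$ and $(Y_{jt})_{j\in J}$.
\end{lemma}

\noindent{\sc Proof:}
The variable $\mu^\cA_{it}$ is the expectation of $\mu_{it}$ given $\beta_t$ and the cell of $\alpha_i$. Along a refining sequence of partitions that generates the Borel sets, it converges to $\mu_{it}$ in $L^2$ by martingale convergence. Given $\bb$, the pairs $(\alpha_j,Y_{jt})$ are i.i.d. The averages of $Y_{jt}$ over $j\in J$ with $\alpha_j\in A$ therefore converge almost surely to $m_A(\beta_t)$. So each $\mu^\cA_{it}$ is a function of the stated variables, and so is the limit. $\square$

\medskip
For two sequences write $\langle y,y'\rangle_T=T^{-1}\sum_{t=1}^Ty_ty'_t$. Let $\langle y,y'\rangle$ be the limit, or zero if there is no finite limit. Define the norm $\|X\|_*=\E[(\E[X^2\mid\bb])^{1/2}]$, which is at most $\|X\|$.

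\begin{lemma}\label{l:avg}
Suppose Assumption \ref{a:model} holds.\\
$(i)$ For $U=Y$ and for $U=\eta$, $\|\langle U_1,U_2\rangle_T-\langle U_1,U_2\rangle\|_*\to0$.\\
$(ii)$ Under Assumption \ref{a:wm}, $\E[\eta_{i0}Z\mid\cI]=0$ for every square-integrable function $Z$ of $\bb$ and $(\alpha_j,Y_j)_{j\neq i}$.\\
$(iii)$ Assumption \ref{a:wm} holds if and only if $\langle\eta_1,\eta_2\rangle=0$ almost surely.
\end{lemma}

\noindent{\sc Proof:}
$(i)$ Let each of $V_{it},V'_{it}$ be $U_{it}$, a truncation of it, or the remainder after truncation. Conditional independence and Cauchy--Schwarz give $\|V_{1t}V'_{2t}\|_*\le\|V_{10}\|\|V'_{20}\|$. The same bound holds for $\langle V_1,V'_2\rangle_T$ by the triangle inequality, and for $\langle V_1,V'_2\rangle$ by Fatou's lemma. By bilinearity it thus suffices to treat bounded $U$, for which the claim follows from (F1) and bounded convergence.

$(ii)$ If $|Z|\le b$, then
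\[
\E\Bigl(\frac1T\sum_t\eta_{it}Z_t\Bigr)^2=\frac1{T^2}\sum_{s,t}\E[\gamma_{st}Z_sZ_t]\le b^2\rho_T\to0 .
\]
Now apply (F1). Truncation extends the result to $Z\in L^2$.

$(iii)$ One direction is $(ii)$ with $i=1$ and $Z=\eta_{20}$. For the other, $\E[\langle\eta_1,\eta_2\rangle_T^2\mid\bb]=T^{-2}\sum_{s,t}\gamma_{st}^2$. Hence $\rho_T\le\|\langle\eta_1,\eta_2\rangle_T\|_*$, which vanishes by $(i)$. $\square$

\medskip
\noindent{\sc Proof of Theorem \ref{t:match}:}
Define $N\times N$ matrices by $\hat K_{ij}=\langle Y_i,Y_j\rangle_T/N$ and $K_{ij}=\langle\mu_i,\mu_j\rangle/N$.

\emph{Step 1: $\E\|\hat K-K\|_F\to0$.} Lemma \ref{l:avg}$(ii)$ gives $\langle Y_i,Y_j\rangle=\langle\mu_i,\mu_j\rangle$ for $i\ne j$. Let $z_i=|\langle Y_i,Y_i\rangle_T-\langle\mu_i,\mu_i\rangle|$. Apply Jensen's inequality given $\bb$ to the off-diagonal entries, and split the diagonal at a level $b$:
\begin{equation}\label{gram}
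\E\|\hat K-K\|_F\le\|\langle Y_1,Y_2\rangle_T-\langle Y_1,Y_2\rangle\|_*+\frac b{\sqrt N}+\E[z_1\one(z_1>b)].
\end{equation}
By (F1), $z_1$ is uniformly integrable over $T$. The claim follows from Lemma \ref{l:avg}$(i)$.

\emph{Step 2: an inequality for balanced sets.} For balanced sets, the matrix $P_{ij}=\one(j\in\cJ(i))/q$ is doubly stochastic. Let $L=2I-P-P^\top$. Then $x^\top Lx=\sum_{i,j}P_{ij}(x_i-x_j)^2$, so $0\preceq L\preceq4I$. The objective \eqref{match} equals $qN^2\|L^{1/2}\hat K\|_F^2$, and
\[
\Delta\equiv\frac1{Nq}\sum_i\sum_{j\in\cJ(i)}d_{ij}=\tr(LK).
\]
Let $L,\Delta$ refer to the minimizer, and $L_0,\Delta_0$ to any other balanced sets. By optimality and $\|L^{1/2}\|_{\rm op},\|L_0^{1/2}\|_{\rm op}\le2$,
\[
\|L^{1/2}K\|_F\le\|L_0^{1/2}K\|_F+4\|\hat K-K\|_F\le(\Delta_0\,\tr K)^{1/2}+4\|\hat K-K\|_F .
\]
Let $K$ have eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$ and orthonormal eigenvectors $v_l$. Put $w_l=v_l^\top Lv_l\in[0,4]$. By Cauchy--Schwarz, for every $r$,
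\[
\Delta=\sum_l\lambda_lw_l\le2\sqrt r\,\|L^{1/2}K\|_F+4\sum_{l>r}\lambda_l .
\]
The sum $\sum_{l>r}\lambda_l$ is the least average squared distance, in the seminorm of $\langle\cdot,\cdot\rangle$, from the sequences $\mu_i$ to a subspace of dimension at most $r$. If $\cA$ has at most $r$ cells, all the $\mu_i^\cA$ lie in such a subspace. Hence $\E\sum_{l>r}\lambda_l\le\delta_r$. Since $\E\,\tr K=\|\mu_{it}\|^2$,
\begin{equation}\label{oracle}
\E\Delta\le4\delta_r+2\sqrt r\Bigl\{\|\mu_{it}\|(\E\Delta_0)^{1/2}+4\,\E\|\hat K-K\|_F\Bigr\}.
\end{equation}

\emph{Step 3: comparison sets.} Fix a partition $\cA$ with $a$ cells. Arrange the units on a circle, cell by cell, and match each to the next $q$ units. These sets are balanced, and at most $aq$ units have a match outside their own cell. Splitting $\mu_i$ into $\mu_i-\mu_i^\cA$ and $\mu_i^\cA$ gives
\[
\E\Delta_0\le8\|\mu_{it}-\mu^\cA_{it}\|^2+\frac{8aq}N\sum_{A\in\cA}\|m_A(\beta_t)\|^2 .
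\]
In \eqref{oracle}, first let the sample grow, then refine $\cA$, and then let $r\to\infty$. By Lemma \ref{l:part}, $\E\Delta\to0$. By exchangeability, $\E\Delta=\E[d_{ij}\mid j\in\cJ(i)]$ for all $i\ne j$. Markov's inequality gives $(i)$, and $(ii)$ holds by construction.

\emph{Step 4: the bound \eqref{rate}.} Here $\delta_r\le C^2/r^2$. Given $(\alpha_1,\alpha_2)$, the products $Y_{1t}Y_{2t}$ are i.i.d., so \eqref{gram} with $b=C^2$ is at most $C^2(T^{-1/2}+N^{-1/2})$. Arrange the circle in Step 3 in increasing order of $\alpha_i$. With cyclic indices,
\[
\sum_i(\alpha_{(i)}-\alpha_{(i+l)})^2\le\sum_i|\alpha_{(i)}-\alpha_{(i+l)}|\le2l ,
\]
so $\Delta_0\le2C^2q/N$. Take $r=\lceil(q/N+1/T)^{-1/5}\rceil$ in \eqref{oracle}. $\square$

\medskip
\noindent{\sc Proof of Proposition \ref{p:all}:}
Let $p_k=2^{-k-3}$ for $k\ge1$. Let $(Z^k_{it})_t$ be stationary Markov chains on $\{-1,1\}$, independent over $i$ and $k$. In each period chain $k$ is redrawn with probability $\pi_k>0$, and a draw equals $-1$ with probability $p_k$. Model $k$ has $\varepsilon_{it}=\prod_{l\le k}Z^l_{it}$.

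Set $\pi_1=1/2$ and $m_0=0$. Given $\pi_1,\dots,\pi_k$, choose $m_k>m_{k-1}$ so that, in model $k$, $|\cJ_{m_k}(1)|\ge k/p_{k+1}$ with probability at least $1-1/k$. Then set $\pi_{k+1}=2^{-k-1}/\max_{l\le k}N_{m_l}T_{m_l}$.

The final model has $\varepsilon_{it}=\prod_{l\ge1}Z^l_{it}$, where almost surely only finitely many factors equal $-1$. It is mixing, because independent products and factors of mixing processes are mixing. Also $\E\varepsilon_{it}=\prod_l(1-2p_l)\ge3/4$. Thus $d_{1j}\ge9/4$ whenever $\alpha_j\ne\alpha_1$.

Fix $k$. Put $F_i=\prod_{l>k}Z^l_{i1}$, $\alpha_i'=\alpha_iF_i$ and $Y'_{it}=\alpha'_i\prod_{l\le k}Z^l_{it}$. With probability at least $1-2^{-k}$, no chain $l>k$ is redrawn within sample $m_k$, and then $Y=Y'$ in that sample. The array $Y'$ follows model $k$. Because the $\alpha_i$ are fair signs, the $F_i$ are i.i.d.\ and independent of $(\ba',Y')$. Each takes either value with probability at least $p_{k+1}$.

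Condition on $\ba'$, $Y'$, $F_1$ and the set $\cJ'$ that the rule selects from $Y'$. The probability that $\alpha_j=\alpha_1$ for all $j\in\cJ'$ is at most $(1-p_{k+1})^{|\cJ'|}$. The probability in the proposition is therefore at least $1-2^{-k}-1/k-e^{-k}$ at $m=m_k$. $\square$

\medskip
\noindent{\sc Proof of Theorem \ref{t:id}:}
$(i)$ For each value $x$ of the profile, apply (F1) to $Y_{is}\one(D^n_s=x)$ and to $\one(D^n_s=x)$. Since $\pr(D^n_t=x\mid\cI)>0$ almost surely on $\{D^n_t=x\}$, we obtain $\hat\mu^{\,n}_{it}\to\E[Y_{it}\mid\cI,D^n_t]$. The fields $\sigma(D^n_t)$ increase to $\sigma(Y_{jt}:j\ne i)$. Let $\mathcal G_{it}=\cI\vee\sigma(Y_{jt}:j\ne i)$. Martingale convergence and Lemma \ref{l:part} give
\[
\mu^*_{it}=\E[Y_{it}\mid\mathcal G_{it}]=\mu_{it}+\E[\eta_{it}\mid\mathcal G_{it}].
\]
Under Assumption \ref{a:wm}, Lemma \ref{l:avg}$(ii)$ gives $\E[\eta_{it}\mid\cI,D^n_t]=0$ for all $n$. So the last term vanishes.

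Conversely, suppose it vanishes. By exchangeability and stationarity we may take $(i,t)=(1,0)$. By Lemma \ref{l:part}, $\eta_{20}$ is $\mathcal G_{10}$-measurable. Hence $\langle\eta_1,\eta_2\rangle=\E[\eta_{10}\eta_{20}\mid\cI]=0$, and Lemma \ref{l:avg}$(iii)$ gives Assumption \ref{a:wm}.

$(ii)$ By de Finetti's theorem, the rows of the array are i.i.d.\ given a random law $\Pi$ on $\mathbb R^{\mathbb Z}$. Relabel the odd rows as $(Y_i)_{i\ge1}$ and the even rows as $(Y'_r)_{r\ge1}$. Then $Y$ has the law of the original array, and $Y'$ determines $\Pi$. We construct a model for $Y$.

\emph{The components.} Set
\[
\beta_t=(Y'_{r,t+h})_{r\ge1,\,h\in\mathbb Z},\qquad a_i=(a_{ir})_{r\ge1},\quad a_{ir}=\langle Y_i,Y'_r\rangle .
\]
Each $\beta_t$ generates $\sigma(\bb)=\sigma(Y')$. Given $\bb$, the pairs $(a_i,Y_i)$ are i.i.d., and $Y_i$ has law $\Pi$. The variable $a_i$ is shift invariant.

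Code $a_i$ as a real number $\bar a_i$ by a Borel isomorphism, and let $F$ be its distribution function given $\bb$. The shift preserves the measure, $\sigma(\bb)$ and $\bar a_i$, so $F$ is almost surely shift invariant. Take independent uniform variables $U_i$, left fixed by the shift, and define
\[
\alpha_i=F(\bar a_i-)+U_i\{F(\bar a_i)-F(\bar a_i-)\}.
\]
Then $\alpha_i$ is shift invariant. It is uniform given $\bb$, and hence independent of $\bb$. Also $\bar a_i=F^{-1}(\alpha_i)$ almost surely, so $a_i$ is a function of $(\alpha_i,\bb)$. Parts $(i)$ and $(ii)$ of Assumption \ref{a:model} follow. For part $(iii)$, write $\E[Y_{i0}\mid\alpha_i,\bb]=\mu(\alpha_i,\beta_0)$ and apply the shift.

\emph{The residuals.} Let $E_1$ denote expectation given $(\bb,\alpha_1,\alpha_2,Y_2)$, and $E_2$ expectation given $(\bb,\alpha_1,\alpha_2,Y_1)$. Conditional independence gives $\langle\eta_1,\eta_2\rangle_T=(I-E_2)(I-E_1)\langle Y_1,Y_2\rangle_T$. By the $L^1$ convergence in (F1),
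\begin{equation}\label{proj}
\langle\eta_1,\eta_2\rangle=(I-E_2)(I-E_1)\langle Y_1,Y_2\rangle .
\end{equation}
Since $\E|\langle Y_1,Y_2\rangle|<\infty$, the functions $\langle\cdot,Y_2\rangle,\langle\cdot,Y'_1\rangle,\langle\cdot,Y'_2\rangle,\dots$ are, given $\Pi$, i.i.d.\ elements of the separable space $L^1(\Pi)$. Almost surely the first lies in the support of their law, and the others are dense in that support. Thus
\[
\inf_r\E\bigl[\,|\langle Y_1,Y_2\rangle-a_{1r}|\bigm|\bb,Y_2\bigr]=0 .
\]
For every $r$ we have $(I-E_1)a_{1r}=0$, and therefore
\[
\E\bigl[\,|(I-E_1)\langle Y_1,Y_2\rangle|\bigm|\bb,Y_2\bigr]\le2\,\E\bigl[\,|\langle Y_1,Y_2\rangle-a_{1r}|\bigm|\bb,Y_2\bigr].
\]
Hence \eqref{proj} is zero, and Lemma \ref{l:avg}$(iii)$ gives Assumption \ref{a:wm}.

$(iii)$ The variable $\mu^*_{it}$ is the same function of $Y$ in every model, so $(i)$ gives identification. Now take any model that violates Assumption \ref{a:wm}. By $(i)$, it has $\pr(\mu_{it}\ne\mu^*_{it})>0$. Its outcome array is exchangeable and stationary. By $(ii)$, some model satisfying Assumption \ref{a:wm} has the same law of $Y$, and in that model $\mu_{it}=\mu^*_{it}$. The two laws of $(Y,\mu_{it})$ differ. $\square$

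\medskip
The next lemma controls averages over matched periods. The constant in its first bound does not depend on the number of profiles.

\begin{lemma}\label{l:ret}
Let $D$ be a random variable with at most $\kappa$ values, and let $T\ge2$ and $1\le t\le T$. Put $\cS=\{1\le s\le T:s\ne t,\ D_s=D_t\}$, and let $\overline X$ be the average of $X_s$ over $\cS$. Then, for all $X\in L^2$ and $k\ge1$,
\[
\|\overline X\|\le3\|X\|,\qquad\pr(|\cS|<k)\le\frac{2k\kappa}{T-1}.
\]
\end{lemma}

\noindent{\sc Proof:}
Shift time so that $t$ becomes $0$. Let $r$ be the first $s>0$ with $D_s=D_0$, and let $R\omega=\theta^{r(\omega)}\omega$. Apply (F3) to each event $\{D_0=x\}$. This shows that $R$ is invertible and measure preserving, and that $\E r\le\kappa$.

The elements of $\cS$ to the right of $0$ correspond to consecutive iterates $R,R^2,\dots$, and those to the left to $R^{-1},R^{-2},\dots$. So $|\overline X|$ is at most the larger of the maximal functions in (F2) for $R$ and for $R^{-1}$. This gives $\|\overline X\|^2\le8\|X\|^2$.

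The $k$-th return time in either direction has mean at most $k\kappa$. On one side of $t$ the sample contains at least $(T-1)/2$ periods. Markov's inequality gives the second bound. $\square$

\medskip
\noindent{\sc Proof of Theorem \ref{t:cons}:}
We have $n\to\infty$, and the number $\kappa$ of profiles is $o(T)$. Let $f=\E[\mu_{i0}\mid\ba,D^n_0]$ and $\zeta_n=\|\mu_{i0}-f\|$. By exchangeability $\zeta_n$ does not depend on $i$. By Lemma \ref{l:part} and martingale convergence, $\zeta_n\to0$.

Since $f_s=f_t$ for $s\in\cS$, on $\{\cS\ne\emptyset\}$ we have
\[
\hat\mu_{it}-\mu_{it}=\overline{\eta_{i0}}+\overline{\mu_{i0}-f}+(f_t-\mu_{it}).
\]
By Lemma \ref{l:ret},
\begin{equation}\label{split}
\|\hat\mu_{it}-\mu_{it}\|\le\|\overline{\eta_{i0}}\|+4\zeta_n+\|\mu_{it}\one(\cS=\emptyset)\| .
\end{equation}
The last term vanishes uniformly in $(i,t)$, because the law of $\mu_{it}$ is fixed and $\pr(\cS=\emptyset)\le2\kappa/(T-1)$.

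For the first term, fix $\delta$ and take $H$ and $G_s$ from Assumption \ref{a:mix}. Call period $s$ good if $G_s$ holds and $\sigma_s\le1/\delta$, and bad otherwise. Let $\mathcal F$ be generated by $\bb$ and all units other than $i$. Then $\cS$ and the set of good periods are $\mathcal F$-measurable, and $\E[\eta_{is}\eta_{is'}\mid\mathcal F]=\gamma_{ss'}$.

Split $\overline{\eta_{i0}}$ into the contributions of good and bad periods. Given $\mathcal F$, on $\{\cS\ne\emptyset\}$, the good part has second moment at most $\delta+(2H+1)/(\delta^2|\cS|)$. By Minkowski's inequality, the conditional $L^2$ norm of the bad part is at most the average of $\sigma_s\one(s\text{ bad})$ over $\cS$. Lemma \ref{l:ret} now gives, for every $k$,
\[
\|\overline{\eta_{i0}}\|\le3\|\sigma_0\one(0\text{ bad})\|+\Bigl\{\delta+\frac{2H+1}{\delta^2}\Bigl(\frac1k+\frac{2k\kappa}{T-1}\Bigr)\Bigr\}^{1/2}.
\]
The right side does not depend on $(i,t)$. Let the sample grow, then let $k\to\infty$, and then $\delta\to0$. Since $\pr(0\text{ bad})\le\delta+\delta^2\|\sigma_0\|^2$, the bound tends to zero. The result follows from \eqref{split}. $\square$

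\medskip
For the impossibility results, let $\mathcal P$ be the set of laws of uniformly shifted periodic sequences in $\{-1,1\}^{\mathbb Z}$ with mean zero. Let $\mathcal Q$ be its weak closure. This is a compact metrizable space of stationary laws with mean zero.

\begin{lemma}\label{l:baire}
Let $f_m:\mathcal Q\to[0,1]$ be continuous, with $f_m(Q)\to1$ for every $Q\in\mathcal P$. Then $\limsup_mf_m(Q)=1$ for some weakly mixing $Q\in\mathcal Q$.
\end{lemma}

\noindent{\sc Proof:}
The sets $\bigcup_{m\ge k}\{f_m>1-1/k\}$ are open and contain the dense set $\mathcal P$. By Baire's theorem, it suffices to show that the weakly mixing laws form a dense $G_\delta$ subset of $\mathcal Q$.

A law $Q$ is weakly mixing if and only if $Q\otimes Q$ is ergodic. By (F1) and Jensen's inequality, this holds if and only if
\[
\inf_T\mathrm{Var}_{Q\otimes Q}\Bigl(\frac1T\sum_{t=1}^T\one_F\circ\theta^t\Bigr)=0
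\]
for each of the countably many cylinder sets $F$. Each variance is continuous in $Q$, so these laws form a $G_\delta$ set.

For density, let $Q\in\mathcal P$ come from a sequence $x$ of period $p$. Consider the stationary chain $Z_t$ on the integers modulo $p$ that advances by one with probability $1-\delta$, and is otherwise redrawn uniformly. The law $Q_\delta$ of $(x_{Z_t})_t$ is mixing, has mean zero, and tends to $Q$ as $\delta\to0$.

It remains to check that $Q_\delta\in\mathcal Q$. Take a path whose block frequencies converge to those of $Q_\delta$. Change $o(l)$ of its first $2l$ symbols so that they sum to zero, and repeat this block periodically. The resulting laws lie in $\mathcal P$ and converge to $Q_\delta$. $\square$

\medskip
\noindent{\sc Proof of Theorem \ref{t:imp}:}
Suppose $\tilde\mu_{11}$ is consistent throughout $\mathcal M$. Let $f_m(Q)$ be the probability that $|\tilde\mu_{11}-Y_{11}|<1/2$ when the rows of $Y$ are i.i.d.\ with law $Q$. This is a polynomial in finitely many cylinder probabilities, so it is continuous in $Q$.

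Let $Q\in\mathcal P$ come from $x$, with period $p$. Take $\alpha_i$ and $\beta_0$ independent and uniform on $\{0,\dots,p-1\}$, and let $\beta_t=(\beta_0+t)\bmod p$. Choose a trigonometric polynomial $\psi$ of period $p$ with $\psi(k)=x_k$ at the integers. The model $Y_{it}=\psi(\alpha_i+\beta_t)$, with i.i.d.\ errors that do not enter $g$, belongs to $\mathcal M$. Its rows are i.i.d.\ with law $Q$, and $\mu_{it}=Y_{it}$. Hence $f_m(Q)\to1$.

Lemma \ref{l:baire} yields a weakly mixing $Q$ with $\limsup_mf_m(Q)=1$. Let the errors have this law, and put $Y_{it}=\sin(\pi\varepsilon_{it}/2)=\varepsilon_{it}$. This model belongs to $\mathcal M$ and has $\mu_{it}=0$. Since $|Y_{11}|=1$, we obtain $\limsup_m\pr(|\tilde\mu_{11}-\mu_{11}|>1/2)=1$, a contradiction.

For average squared error, apply the same argument to the event $(NT)^{-1}\sum_{i,t}(\tilde\mu_{it}-Y_{it})^2<1/4$. $\square$

\medskip
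\noindent{\sc Proof of Proposition \ref{p:one}:}
Given a consistent $\tilde\mu$, take $\hat v=(NT)^{-1}\sum_{i,t}\tilde\mu_{it}^2$.

For the converse we may assume $\hat v\ge0$. Let $X=M+E$ be the matrices of $Y_{it}$, $\mu_{it}$ and $\eta_{it}$, each divided by $\sqrt{NT}$. Step 1 of the proof of Theorem \ref{t:match}, applied to the array $\eta$, gives $\|E\|_{\rm op}^2\le\|EE^\top\|_F=o_p(1)$.

Fix a singular value decomposition of $X$. Let $X[v]$ retain the singular values in decreasing order, shrinking the last one retained, so that their squares sum to $\min(v,\|X\|_F^2)$. Each singular value of $X[v]$ is nondecreasing in $v$. Hence $\|X[v]-X[v']\|_F^2\le|v-v'|$.

Fix a partition $\cA$ with $r$ cells. Let $M^\cA$ be the normalized matrix of the $\mu^\cA_{it}$, and let $z=\|M-M^\cA\|_F^2$. Let $P_0$ project on the column space of $M^\cA$, which has dimension at most $r$. Let $P$ project on the first $r$ left singular vectors of $X$. Then $\|PX\|_F\ge\|P_0X\|_F$, while $\|PE\|_F$ and $\|P_0E\|_F$ are at most $\sqrt r\|E\|_{\rm op}=o_p(1)$. Since $\|M\|_F=O_p(1)$,
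\[
\|M-PM\|_F^2=\|M\|_F^2-\|PM\|_F^2\le\|M-P_0M\|_F^2+o_p(1)\le z+o_p(1).
\]
So both $\|PX-M\|_F^2$ and $\bigl|\hat v-\|PX\|_F^2\bigr|$ are at most $z+o_p(1)$. As $PX=X[\|PX\|_F^2]$, it follows that $\|X[\hat v]-M\|_F\le2\sqrt z+o_p(1)$. By Lemma \ref{l:part}, $\E z$ can be made arbitrarily small. Thus $\sqrt{NT}\,X[\hat v]$ is consistent. $\square$

\medskip
\noindent{\sc Proof of Theorem \ref{t:att}:}
Let $C$ bound $|Y_{it}(0)|$. Given $\bb$, the time averages of $W_{it}\{Y_{it}(0)-\mu_{it}\}$ are i.i.d.\ across units and bounded. By unconfoundedness they have mean zero. Hence
\begin{equation}\label{lln}
\frac1{NT}\sum_{i,t}W_{it}\{Y_{it}(0)-\mu_{it}\}=O_p(N^{-1/2}).
\end{equation}
Similarly, $(NT)^{-1}\sum_{i,t}W_{it}$ is within $O_p(N^{-1/2})$ of $T^{-1}\sum_t\E[W_{1t}\mid\bb]$. By (F1) and $e_{it}>0$, this average has an almost surely positive limit.

$(i)$ Theorem \ref{t:id}$(i)$ gives $B^*_{it}/A^*_{it}=\mu_{it}$. The claim follows from \eqref{lln}.

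$(ii)$ The enlarged profile depends only on units other than $i$, and takes at most $16^{n^2}=o(T)$ values. It determines the profiles of both $A$ and $B$. The proof of Theorem \ref{t:cons} therefore applies to both arrays, with $f$ defined from the array's own profile. Thus the averages $\hat A_{it}$ and $\hat B_{it}$ over $\cS$ converge in $L^2$ to $1-e_{it}$ and $(1-e_{it})\mu_{it}$, uniformly in $(i,t)$.

We always have $|\hat Y_{it}(0)-\mu_{it}|\le2C$. If $\hat A_{it}\ge u>0$, we also have $|\hat Y_{it}(0)-\mu_{it}|\le|\hat B_{it}-\mu_{it}\hat A_{it}|/u$. Therefore
\[
\limsup\,\max_{i,t}\E|\hat Y_{it}(0)-\mu_{it}|\le2C\,\pr(1-e_{11}<2u),
\]
which vanishes as $u\to0$. Combining this with \eqref{lln} proves $(ii)$.

$(iii)$ Let the rows of $X$ be i.i.d.\ with law $Q\in\mathcal Q$. Let the data be
\[
Y_{it}=X_{it},\qquad W_{it}=\one(U_{it}\le1/2+X_{it}/4),
\]
with independent uniform $U_{it}$. The law of the data is continuous in $Q$. We describe two models that generate it.

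The first is available for $Q\in\mathcal P$. Write $X_{it}=\psi(\alpha_i+\beta_t)$ as in the proof of Theorem \ref{t:imp}. Take $\varepsilon_{it}=U_{it}$ and $Y_{it}(0)=Y_{it}(1)=X_{it}$. The hypotheses of $(i)$ hold, $e_{it}\in\{1/4,3/4\}$, and $\tau=0$.

The second is available for every $Q$. Take constant $\alpha_i$ and $\beta_t$, and $\varepsilon_{it}=(X_{it},U_{it},V_{it})$, where the $V_{it}$ are further independent signs with $\pr(V_{it}=1)=1/4$. Set
\[
Y_{it}(1)=X_{it},\qquad Y_{it}(0)=(1-W_{it})X_{it}+W_{it}V_{it}.
\]
Since $\pr(X_{it}=1\mid W_{it}=0)=1/4$, we have $W_{it}\indep Y_{it}(0)$. So Assumption \ref{a:w} holds with $e_{it}=1/2$. By the law of large numbers across units, $\tau\to\E[X_{it}\mid W_{it}=1]-\E V_{it}=1$ in probability. The error process is the product of $Q$ with an i.i.d.\ process. It is therefore ergodic if $Q$ is, and weakly mixing if $Q$ is.

For $Q\in\mathcal P$, the two models prove the last claim. For the first claim, suppose $\tilde\tau$ is consistent, and let $f_m(Q)=\pr(|\tilde\tau|<1/4)$. The first model gives $f_m\to1$ on $\mathcal P$. By Lemma \ref{l:baire}, $\limsup_mf_m(Q)=1$ for some weakly mixing $Q$. For this $Q$ the second model is covered by $(i)$ and has $\tau\to1$, a contradiction. $\square$

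\newpage
\end{document}
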